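# R-quadratic convergence to infeasible or degenerate points of analytic nonlinear programs

Claude

*Autonomous unpublished manuscript*

**Abstract** Martínez and Prudente proved that the limit points of an Augmented Lagrangian algorithm with adaptive tolerances are stationary for the infeasibility, and that the feasible ones satisfy approximate KKT conditions. We add a deterministic acceleration process that preserves their theorem for twice continuously differentiable problems on a bounded box. Suppose that the data are real analytic and, as in their theorem, that the subproblem solves terminate. We prove that either the penalty parameters are bounded and all limit points are KKT points, or the whole sequence converges R-quadratically, with a bounded number of Newton steps per iteration from some iteration on. The second alternative holds whenever there is an infeasible limit point, and it can be enforced in all cases. No constraint qualification, second-order condition, strict complementarity or isolatedness is assumed. The result is asymptotic, refers to exact arithmetic, and has problem-dependent constants. No deterministic method has this property for all $C^\infty$ data.

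**Keywords** Augmented Lagrangians · Infeasibility detection · Degenerate problems · Quadratic convergence · Puiseux series

## 1 Introduction

A nonlinear programming code that is heading for an infeasible point should find this out with little work. With this aim, Martínez and Prudente [21] modified the Augmented Lagrangian algorithm of [1] so that its subproblem tolerances stay away from zero at infeasible points. Their main result, Theorem 3.1 of [21], shows that the global convergence properties survive the modification. It concerns subsequences, and it bounds neither the speed of convergence nor the work per iteration. The evidence for quick detection in [21] is numerical.

Later work refined the description of the limit points. Optimality properties of infeasible limits were obtained in [11]. At feasible limits, a local error bound is now known to give bounded multipliers and the Karush-Kuhn-Tucker (KKT) conditions [2, 19]. Rates for infeasible convex problems are given in [5]. For nonconvex problems, the worst-case bounds of [8, 10] on the number of outer iterations are polylogarithmic in the precision, but those on the total work are not.

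Superlinear or quadratic convergence to infeasible stationary points has been proved for SQP methods [12, 13], for an Augmented Lagrangian method [6] and for an interior-point method [14]. These results assume a second-order condition at the limit, generally together with other regularity conditions. Fast convergence to feasible points rests on similar hypotheses; see, for example, [17]. Such conditions already fail for the constraint $1+x^4=0$.

In this paper we remove all nondegeneracy assumptions for problems with real analytic data on a bounded box. We supplement the algorithm of [21] with attempts at acceleration and keep all the conclusions of its convergence theorem. Provided that the subproblem solves of [21] terminate, we prove that every run with unbounded penalty parameters converges to a single point $x^*$ and satisfies
$$\|x^k-x^*\|\le C\beta^{2^k},\qquad 0<\beta<1,$$
with bounded work per iteration from some iteration on. This includes every run with an infeasible limit point. Precision $\delta$ is therefore reached after $O(\log\log(1/\delta))$ evaluations of the functions and of their first two derivatives, as $\delta\to0$ for a fixed run. The point $x^*$ may be a degenerate or nonisolated stationary point of the infeasibility, or a feasible point without Lagrange multipliers. We know of no earlier result of this generality.

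Several ingredients are borrowed. Trying a Newton-type process and resuming the outer iterations when it fails is the strategy of [9]. Extrapolation along penalty trajectories goes back to Fiacco and McCormick [18]. Fractional powers of the path parameter have been used for degenerate central paths [7, 26]. The technique closest to ours is the power series endgame of Morgan, Sommese and Wampler [22] for singular endpoints of homotopy paths of analytic equations. Deflation [20] is another way to recover quadratic convergence; it applies to isolated singular roots and uses derivatives of higher order. We also use Robinson's normal map [23] and linear perturbations in the spirit of [25].

The new points are the following. After a vanishing perturbation, all penalty trajectories are polynomially well conditioned, in spite of the bounds and the inequalities (Lemma 3.2). A fixed number of Newton steps then suffices to pass from *any* sufficiently accurate solution with a large penalty parameter $\rho$ to one with parameter $\rho^2$ (Lemma 3.3). The problem-dependent quantities that this step requires are found after finitely many failed attempts (Theorem 3.2).

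*Notation* The symbol $\|\cdot\|$ stands for the Euclidean norm and the induced matrix norm, and $P$ for the projection onto the box $\Omega$. The normal cone to $\Omega$ at $x$ is $\mathcal N_\Omega(x)$. The vector $u_+$ has components $\max\{0,u_i\}$. The columns of $\nabla h$ and $\nabla g$ are the gradients of the constraints.

## 2 Algorithm

We deal with the problem
$$\text{Minimize } f(x)\quad\text{subject to}\quad h(x)=0,\quad g(x)\le0,\quad x\in\Omega, \tag{1}$$
where $\Omega=\prod_{i=1}^n[a_i,b_i]$ with finite $a_i<b_i$. The functions $f$, $h$ and $g$ take values in $\mathbb R$, $\mathbb R^m$ and $\mathbb R^p$, and are at least $C^2$ in a neighborhood of $\Omega$. Define
$$r(x)=\big(\|h(x)\|^2+\|g(x)_+\|^2\big)^{1/2},\qquad \Phi(x)=\tfrac12r(x)^2,\qquad \sigma(x)=\|P(x-\nabla\Phi(x))-x\|.$$
A point $x\in\Omega$ is *stationary for the infeasibility* if $\sigma(x)=0$.

We call an iteration of the algorithm of [21] a *basic iteration*. It starts from $\rho>0$, $\bar\lambda\in[\lambda_{\min},\lambda_{\max}]^m$ and $\bar\mu\in[0,\mu_{\max}]^p$. Let $u(x)$ be the gradient of the Augmented Lagrangian
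$$f(x)+\frac\rho2\Big(\|h(x)+\bar\lambda/\rho\|^2+\|(g(x)+\bar\mu/\rho)_+\|^2\Big),$$
and let $V(x)=\min\{-g(x),\bar\mu/\rho\}$. The iteration finds $x\in\Omega$ such that, for all $i$,
$$\max\big\{u_i(x)\min\{1,x_i-a_i\},\,-u_i(x)\min\{1,b_i-x_i\}\big\}\le\varphi\big(\|h(x)\|+\|V(x)\|\big), \tag{2}$$
where $\varphi$ is continuous and increasing, and $\varphi(0)=0$. The multiplier estimates are $\lambda=\bar\lambda+\rho h(x)$ and $\mu=(\bar\mu+\rho g(x))_+$.

Except at the first iteration, $\rho$ is then multiplied by a fixed $\gamma>1$, unless $\max\{\|h(x)\|_\infty,\|V(x)\|_\infty\}$ is at most a fixed fraction $\tau\in(0,1)$ of its previous value. Finally, new $\bar\lambda$ and $\bar\mu$ are chosen in their boxes.

As in Theorem 3.1 of [21], we assume throughout that every basic iteration terminates. (Theorem 3.2 of [21] treats the opposite case, in which the inner iterates accumulate at KKT points.)

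We write $\rho_k$, $\lambda^k$ and $\mu^k$ for the penalty parameter and the multiplier estimates associated with an iterate $x^k$, and we set
$$\pi_k=\big\|P\big(x^k-\nabla f(x^k)-\nabla h(x^k)\lambda^k-\nabla g(x^k)\mu^k\big)-x^k\big\|.$$
Theorem 3.1 and Lemma 2.1 of [21] state the following for an infinite sequence of basic iterations and a limit point $x^*=\lim_{k\in K}x^k$.

- **(P1)** $x^*$ is stationary for the infeasibility.
- **(P2)** If $\{\rho_k\}$ is bounded, then $x^*$ is a feasible KKT point.
- **(P3)** If $x^*$ is feasible and satisfies the CPLD constraint qualification, or one of the weaker ones of [3, 4], then it is a KKT point.
- **(P4)** If $x^*$ is feasible, then $\lim_{k\in K}\pi_k=0$, and $\mu_i^k=0$ for large $k\in K$ whenever $g_i(x^*)<0$.

We now describe the acceleration. Fix $v\in\mathbb R^n$ with $\|v\|\le1$. For $t\in(0,1]$, let
$$\Psi_t(x)=\Phi(x)+tf(x)-t^2v^Tx .$$
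Thus $\Psi_t/t$ is the Augmented Lagrangian with $\rho=1/t$ and null multipliers, perturbed by a linear term of size at most $t$. For $z\in\mathbb R^n$, define the normal map
$$N(z,t)=\nabla\Psi_t(P(z))+z-P(z). \tag{3}$$
If $N(z,t)=0$, then $P(z)$ is stationary for $\Psi_t$ on $\Omega$. Conversely, a stationary point $x$ gives the zero $z=x-\nabla\Psi_t(x)$. The map $N(\cdot,t)$ is Lipschitz and $N(z,t)-z$ is bounded, both uniformly in $t$ and $v$.

Let $D$ be the diagonal matrix with $D_{ii}=1$ if $a_i<z_i<b_i$ and $D_{ii}=0$ otherwise. With all functions evaluated at $P(z)$, put
$$H(z,t)=\Big[t\nabla^2f+\sum_{i=1}^m(\nabla h_i\nabla h_i^T+h_i\nabla^2h_i)+\sum_{g_i>0}(\nabla g_i\nabla g_i^T+g_i\nabla^2g_i)\Big]D+I-D. \tag{4}$$
A *Newton step at $t$* replaces $z$ by $z-H(z,t)^{-1}N(z,t)$. It requires one evaluation of the data and of their first two derivatives at a point of $\Omega$, and one linear system of order $n$.

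**Algorithm 2.1** (Extrapolation)

Let $q\ge1$ and $A\ge2$ be integers, and let $M=q(2A+1)$ and $\nu=\lceil\log_2(2M+4)\rceil$. The input is a pair $(z,t)$ with $0<t<1$.

**Step 1.** If $Mt^A\ge1$, declare failure. Otherwise, set $s=t^{1/q}$ and $s_i=s(1-it^A)$ for $i=0,\dots,M-1$.

**Step 2.** For each $i$, perform $\nu$ Newton steps at $s_i^q$, starting from $z$, and call the result $y^i$. Declare failure if a singular matrix is met.

**Step 3.** Compute
$$z^+=\sum_{i=0}^{M-1}\omega_iy^i,\qquad\text{where}\quad \omega_i=\prod_{j\ne i}\frac{s^2-s_j}{s_i-s_j}.$$

**Step 4.** Declare success and return $(z^+,t^2)$ if
$$\|N(z^+,t^2)\|\le t^{2A}\qquad\text{and}\qquad\|z^+-z\|\le t^{1/(2q)}. \tag{5}$$
Otherwise, declare failure.

Suitable values of $v$, $q$ and $A$ are not known in advance, so the main algorithm tries them in turn.

**Algorithm 2.2**

Consider the triples $(v,q,A)$ with $v\in\mathbb Q^n$, $\|v\|\le1$, and integers $q\ge1$, $A\ge2$. Let $\{(v^\ell,q_\ell,A_\ell)\}$ be a sequence in which every such triple occurs infinitely often. Initialize $\ell\leftarrow1$.

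**Step 1.** Perform the next basic iteration, obtaining a point $x$ with penalty parameter $\rho$. If this iteration increases the penalty parameter, go to Step 2. Otherwise, either repeat Step 1 or go to Step 2, as desired.

**Step 2.** Set $(v,q,A)=(v^\ell,q_\ell,A_\ell)$ and $t=\min\{1/\rho,1/(\ell+1)\}$. Minimize $\Psi_t$ approximately on $\Omega$, starting from $x$, until a point $z$ is found with
$$\|N(z,t)\|\le t^A. \tag{6}$$

**Step 3.** Apply Algorithm 2.1 to $(z,t)$. If it succeeds, set $(z,t)\leftarrow(z^+,t^2)$ and repeat Step 3. If it fails, set $\ell\leftarrow\ell+1$ and go to Step 1.

Steps 2 and 3 for a given $\ell$ form an *attempt*. Attempts do not change the data of the basic iterations.

Step 2 is finite for any box-constrained solver that drives the projected gradient to zero along a subsequence, and we assume that such a solver is used. Indeed, let $L$ be a Lipschitz constant of $\nabla\Psi_t$ on $\Omega$. If $y\in\Omega$ and $z=y-\nabla\Psi_t(y)$, then
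$$\|N(z,t)\|=\|\nabla\Psi_t(P(z))-\nabla\Psi_t(y)+y-P(z)\|\le(1+L)\|P(y-\nabla\Psi_t(y))-y\|.$$

Every pair $(z,t)$ obtained at Step 2, or by a success at Step 3, satisfies (6). It defines an *accelerated iterate* $x=P(z)$, with
$$\rho=1/t,\qquad\lambda=h(x)/t,\qquad\mu=g(x)_+/t.$$
From now on, $\{x^k\}$ is the list of all basic and accelerated iterates in the order in which they are computed. Along any infinite family of accelerated iterates we have $t\to0$, because attempt $\ell$ starts with $t\le1/(\ell+1)$ and squares $t$ at each success.

**Lemma 2.1** *Let $x^k=P(z)$ be an accelerated iterate, $t=1/\rho_k$ and $w=z-P(z)$. Then $w\in\mathcal N_\Omega(x^k)$ and*
$$\|\nabla f(x^k)+\nabla h(x^k)\lambda^k+\nabla g(x^k)\mu^k+w/t\|\le2t. \tag{7}$$
*Moreover, $\pi_k\le2t$ and $\sigma(x^k)\le\|\nabla\Phi(x^k)+w\|\le C_ft$, where $C_f=2+\max_\Omega\|\nabla f\|$.*

*Proof* The inclusion is the characterization of the projection. By (3), (6) and $A\ge2$, we have $\|t\nabla f(x^k)+\nabla\Phi(x^k)+w\|\le2t^2$. This gives (7) and the bound on $\|\nabla\Phi(x^k)+w\|$. The other inequalities hold because $x^k=P(x^k+w)=P(x^k+w/t)$ and $P$ is nonexpansive. □

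The tests (5) ensure that an attempt that never fails converges fast, whatever its parameters are.

**Lemma 2.2** *Suppose that an attempt with parameters $(v,q,A)$ never fails, and let $x^{k_0}$ be its first iterate. Then there are $x^*\in\Omega$, $C>0$ and $\beta\in(0,1)$ such that, for all $k\ge k_0$,*
$$\|x^k-x^*\|+\sigma(x^k)+\pi_k\le C\rho_k^{-1/(2q)}=C\beta^{2^k}. \tag{8}$$

*Proof* Since $\rho_{k+1}=\rho_k^2$ and $\rho_{k_0}\ge2$, we have $\rho_k^{-1/(2q)}=\beta^{2^k}$ for some $\beta\in(0,1)$. By (5), $\|x^{k+1}-x^k\|\le\beta^{2^k}$. Hence $\{x^k\}$ has a limit $x^*$, and
$$\|x^k-x^*\|\le\sum_{j\ge k}\beta^{2^j}\le\frac{\beta^{2^k}}{1-\beta}.$$
The other two terms are bounded by Lemma 2.1. □

## 3 Convergence without nondegeneracy assumptions

It remains to show that the attempts cannot all fail when infinitely many are made. In the three lemmas of this section we assume that $f$, $h$ and $g$ are real analytic in a neighborhood of $\Omega$.

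We say *definable* for globally subanalytic, and we use the following facts [15, 16].

- **(F1)** Semialgebraic sets are definable, and so are the restrictions to $\Omega$ of functions analytic near $\Omega$. Sets and functions described in terms of definable ones by finitely many Boolean operations and real quantifiers are definable.
- **(F2)** A definable set is a finite union of connected $C^1$ submanifolds. In particular, it is measurable, it has interior points if it has positive measure, and it is finite if it is a null subset of $\mathbb R$. If all the sets of a definable family are finite, their cardinalities are bounded.
- **(F3)** A definable function $u:(0,t_0)\to\mathbb R$ is given, for small $t$, by a convergent series $\sum_{i\ge i_0}c_it^{i/q}$ with integers $i_0$ and $q\ge1$. In particular, if $u$ is positive, then $t^\kappa<u(t)<t^{-\kappa}$ for some integer $\kappa$ and all small $t$.

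The hyperplanes $z_i=a_i$ and $z_i=b_i$ divide $\mathbb R^n$ into $3^n$ open convex cells, and $P$ is affine on each of them. Let $Z$ be the union of these hyperplanes and, in each cell, of the zero sets of those functions $g_i\circ P$ that do not vanish identically on that cell. The set $Z$ is closed and definable. It has measure zero, since an analytic function on a connected open set either vanishes identically or has a null zero set.

On a convex set that does not meet $Z$, both $D$ and the index set $\{i: g_i(P(z))>0\}$ are constant. Therefore $N(\cdot,t)$ is analytic outside $Z$, and its Jacobian is $H(\cdot,t)$. (A constraint with $g_i\circ P\equiv0$ on a cell contributes neither to (3) nor to (4) on that cell.)

Only finitely many matrices $D$ and index sets occur. Hence there is $L_H\ge1$ such that, for every $t\in(0,1]$, the matrix $H(\cdot,t)$ is $L_H$-Lipschitz on each convex set that does not meet $Z$.

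Let us call $v$ *regular* if, for all sufficiently small $t>0$, every zero $z$ of $N(\cdot,t)$ satisfies $z\notin Z$ and $\det H(z,t)\ne0$.

**Lemma 3.1** *Almost every $v$ is regular, and there is a regular $v\in\mathbb Q^n$ with $\|v\|<1$.*

*Proof* Write $N(z,t)=G(z,t)-t^2v$, where $G$ does not depend on $v$. Let $E$ be the set of pairs $(t,v)\in(0,1]\times\mathbb R^n$ such that $G(z,t)=t^2v$ for some $z$ with $z\in Z$ or $\det H(z,t)=0$. By (F1), $E$ is definable.

Fix $t$. Since $G(\cdot,t)$ is Lipschitz, it maps the null set $Z$ to a null set. By Sard's theorem, the critical values of its restriction to $\mathbb R^n\setminus Z$ also form a null set. Thus $\{v:(t,v)\in E\}$ is null.

By Fubini's theorem, $\{t:(t,v)\in E\}$ is null for almost every $v$. For such $v$ this set is finite by (F2), and so $v$ is regular.

Finally, the regular vectors in the open unit ball form a definable set of positive measure. By (F2), this set has interior points, so it contains a rational point. □

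**Lemma 3.2** *Let $v$ be regular, with $\|v\|\le1$. There are $t_0\in(0,1)$, positive integers $q_0$ and $\kappa$, and functions $\zeta^1,\dots,\zeta^J:[0,t_0]\to\mathbb R^n$ with the following properties.*

(a) *For $t\in(0,t_0]$, the zeros of $N(\cdot,t)$ are $\zeta^1(t),\dots,\zeta^J(t)$. Each function $s\mapsto\zeta^j(s^{q_0})$ extends analytically to a neighborhood of $[0,t_0^{1/q_0}]$.*

(b) *If $t\in(0,t_0]$ and $\|z-\zeta^j(t)\|\le t^\kappa$, then the Newton step at $t$ from $z$ is defined, and its result $z'$ satisfies*
$$\|z'-\zeta^j(t)\|\le t^{-\kappa}\|z-\zeta^j(t)\|^2.$$

(c) *If $t\in(0,t_0]$ and $\|N(z,t)\|\le t^\kappa$, then $\|z-\zeta^j(t)\|\le t^{-\kappa}\|N(z,t)\|$ for some $j$.*

*Proof* We decrease $t_0$ finitely many times in the course of the proof.

The zeros of $N(\cdot,t)$ form a compact set, bounded uniformly in $t$. This set is nonempty because $\Psi_t$ has a minimizer on $\Omega$. For small $t$, its points are isolated by regularity, so it is finite.

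By (F2), the number of zeros is a bounded definable function of $t$. It therefore equals a constant $J$ on some interval $(0,t_0]$. Listing the zeros in lexicographic order gives bounded definable functions $\zeta^1,\dots,\zeta^J$. Apply (F3) to their components and take a common denominator $q_0$. Boundedness excludes negative powers, and (a) follows.

The functions $\operatorname{dist}(\zeta^j(t),Z)$ and $\|H(\zeta^j(t),t)^{-1}\|$ are positive and definable. By (F3), there is an integer $\kappa_1\ge1$ such that, for all $j$ and $t\in(0,t_0]$,
$$\operatorname{dist}(\zeta^j(t),Z)>t^{\kappa_1},\qquad\|H(\zeta^j(t),t)^{-1}\|\le t^{-\kappa_1}.$$

Put $\kappa_2=\kappa_1+1$, assume that $t_0\le1/(2L_H)$, and suppose that $e=\|z-\zeta^j(t)\|\le t^{\kappa_2}$. The segment from $\zeta^j(t)$ to $z$ does not meet $Z$, and $L_He\,t^{-\kappa_1}\le1/2$. Hence $H(z,t)$ is invertible and $\|H(z,t)^{-1}\|\le2t^{-\kappa_1}$. Taylor's formula now gives
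$$\|z'-\zeta^j(t)\|\le2t^{-\kappa_1}\frac{L_H}2e^2\le t^{-\kappa_2}e^2 \tag{9}$$
and
$$\|N(z,t)\|\ge t^{\kappa_1}e-\frac{L_H}2e^2\ge\frac34t^{\kappa_1}e\ge t^{\kappa_2}e. \tag{10}$$

Consider next the function
$$t\mapsto\min\big\{\|N(z,t)\| : \|z-\zeta^j(t)\|\ge t^{\kappa_2}\text{ for all }j\big\}.$$
The minimum is attained because $\|N(z,t)\|\to\infty$ as $\|z\|\to\infty$. This function is positive and definable, so it exceeds $t^{\kappa_3}$ on $(0,t_0]$ for some integer $\kappa_3$.

Let $\kappa=\max\{\kappa_2,\kappa_3\}$. Then (b) follows from (9). If $\|N(z,t)\|\le t^\kappa$, then $z$ lies within distance $t^{\kappa_2}$ of some $\zeta^j(t)$, and (c) follows from (10). □

The next lemma shows that the polynomial loss of conditioning in Lemma 3.2 is overcome by a fixed amount of work.

**Lemma 3.3** *Let $v$, $q_0$ and $\kappa$ be as in Lemma 3.2. Suppose that $q$ is a multiple of $q_0$ and that $A\ge8\kappa$. Then there is $\bar t>0$ such that Algorithm 2.1 succeeds for every input $(z,t)$ with $0<t\le\bar t$ and $\|N(z,t)\|\le t^A$.*

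*Proof* The constants denoted by $C$, and the thresholds implied by "small $t$", depend only on the problem and on $(v,q,A)$.

By Lemma 3.2(c), one of the functions $\zeta=\zeta^j$ satisfies
$$\|z-\zeta(t)\|\le t^{A-\kappa}. \tag{11}$$
By Lemma 3.2(a), the function $\xi(s)=\zeta(s^q)$ is analytic near $[0,t_0^{1/q}]$. Its derivatives up to order $M$ are therefore bounded on this interval, and the bounds can be taken independent of $j$.

For small $t$, Step 1 does not fail, and the numbers $t_i=s_i^q=t(1-it^A)^q$ lie in $[t^2,t]$. Moreover, by (11),
$$\|z-\xi(s_i)\|\le t^{A-\kappa}+CMt^A\le t^{A-2\kappa}.$$

Fix $i$. Let $e_l$ be $t^{-2\kappa}$ times the distance from $\xi(s_i)=\zeta(t_i)$ to the $l$-th Newton iterate of Step 2. Then $e_0\le t^{A-4\kappa}\le t^{A/2}$.

Since $t_i\ge t^2$, Lemma 3.2(b) shows that, whenever $e_l\le1$, the next step is defined and $e_{l+1}\le e_l^2$. Thus Step 2 does not fail. As $2^\nu\ge2M+4$, we obtain
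$$\|y^i-\xi(s_i)\|\le e_\nu\le t^{A(M+2)}. \tag{12}$$

The points $s^2,s_0,\dots,s_{M-1}$ lie in $[0,s]$, and distinct nodes are at least $st^A$ apart. Therefore
$$|\omega_i|\le t^{-A(M-1)}. \tag{13}$$
The remainder formula for Lagrange interpolation, applied to each component of $\xi$, gives
$$\Big\|\xi(s^2)-\sum_i\omega_i\xi(s_i)\Big\|\le C\prod_i|s^2-s_i|\le Cs^M=Ct^{2A+1}. \tag{14}$$
Since $\xi(s^2)=\zeta(t^2)$, the inequalities (12)–(14) imply
$$\|z^+-\zeta(t^2)\|\le Mt^{3A}+Ct^{2A+1}\le Ct^{2A+1}. \tag{15}$$

The map $N(\cdot,t^2)$ vanishes at $\zeta(t^2)$ and is Lipschitz uniformly in $t$. Hence, for small $t$,
$$\|N(z^+,t^2)\|\le Ct^{2A+1}\le t^{2A}.$$
Finally, by (11) and (15), for small $t$,
$$\|z^+-z\|\le Ct^{2A+1}+\|\xi(s^2)-\xi(s)\|+t^{A-\kappa}\le Cs\le\sqrt s=t^{1/(2q)}.$$
Both tests in (5) are satisfied. □

We now state the convergence results. The first one does not use analyticity, and says that the conclusions of [21] are retained.

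**Theorem 3.1** *Let $f$, $h$ and $g$ be $C^2$ near $\Omega$. Let $\{x^k\}$ be generated by Algorithm 2.2, with every basic iteration terminating. Then (P1)–(P4) hold at every limit point $x^*=\lim_{k\in K}x^k$.*

*Proof* If $\{\rho_k\}$ is bounded, there are only finitely many accelerated iterates, and (P2) follows from [21]. For the other properties, we may treat the basic and the accelerated indices in $K$ separately. The basic iterates form a run of the algorithm of [21], so the theorem of that paper covers them.

Suppose that $K$ consists of accelerated indices. Then $1/\rho_k\to0$ on $K$, and Lemma 2.1 gives $\sigma(x^*)=0$ and $\lim_{k\in K}\pi_k=0$. If $g_i(x^*)<0$, then $\mu_i^k=\rho_kg_i(x^k)_+=0$ for large $k\in K$. This proves (P1) and (P4).

For large $k\in K$, the vector $w$ in (7) involves only bounds that are active at $x^*$. Thus, if $x^*$ is feasible, (7) is the approximate KKT condition at $x^*$. This condition implies the KKT conditions under each of the constraint qualifications in (P3) [3, 4]. □

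The second theorem is our main result.

**Theorem 3.2** *Let $f$, $h$ and $g$ be real analytic near $\Omega$. Let $\{x^k\}$ be generated by Algorithm 2.2, with every basic iteration terminating. Then only finitely many attempts are made, and exactly one of the following alternatives holds.*

**(I)** *The sequence $\{\rho_k\}$ is bounded, and every limit point is a feasible KKT point.*

**(II)** *The last attempt never fails. Let $(v,q,A)$ be its parameters and $x^{k_0}$ its first iterate. The whole sequence converges to a point $x^*$ that is stationary for the infeasibility, and the following properties hold.*

- *There are $C>0$ and $\beta\in(0,1)$ such that, whether or not $x^*$ is feasible,*
$$\|x^k-x^*\|+\sigma(x^k)+\pi_k\le C\beta^{2^k}\qquad\text{for all }k\ge k_0.$$
- *Each iterate after $x^{k_0}$ costs $M\nu$ Newton steps and one further evaluation of $N$, where $M$ and $\nu$ do not depend on $k$. Consequently, the left-hand side above falls below $\delta$ after a total of $O(\log\log(1/\delta))$ evaluations and linear systems, as $\delta\to0$.*
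- *For all sufficiently large $k$, the inequality $r(x^k)>\rho_k^{-1/(4q)}$ holds if and only if $x^*$ is infeasible.*
- *Suppose that $x^*$ belongs to the feasible set $F$ and that $\operatorname{dist}(x,F)\le c\,r(x)$ for some $c$ and all $x\in\Omega$ near $x^*$. Then $\{(\lambda^k,\mu^k)\}$ is bounded and $x^*$ is a KKT point.*

*Alternative (II) holds whenever $\{x^k\}$ has an infeasible limit point. It holds for every analytic problem if an attempt is made after each basic iteration.*

*Proof* By Lemma 3.1, there is a regular rational vector $\hat v$ in the unit ball. Take $q_0$ and $\kappa$ from Lemma 3.2 for $\hat v$, and take $\bar t$ from Lemma 3.3 for the triple $(\hat v,q_0,8\kappa)$.

Suppose that infinitely many attempts are made, so that each of them fails. One of them uses the triple $(\hat v,q_0,8\kappa)$ and has $1/(\ell+1)\le\bar t$. Its first pair $(z,t)$ satisfies $t\le\bar t$ and (6), so Algorithm 2.1 succeeds by Lemma 3.3. By (5), the returned pair again satisfies these two conditions. By induction, this attempt never fails, which is a contradiction. Thus the number of attempts is finite.

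Suppose that all the attempts made, if any, fail. Every increase of the penalty parameter in a basic iteration triggers an attempt, so there are only finitely many increases. Then $\{\rho_k\}$ is bounded, and (I) follows from Theorem 3.1. This case cannot occur if there is an infeasible limit point, or if an attempt follows each basic iteration.

Otherwise, the last attempt never fails, and $\rho_k\to\infty$. Convergence, stationarity and the first item of (II) follow from Lemma 2.2.

The work done up to $x^{k_0}$ is finite and independent of $\delta$. Also, $C\beta^{2^k}\le\delta$ once $k\ge\log_2\log(1/\delta)+O(1)$. This proves the second item.

If $x^*$ is infeasible, then $r(x^k)\to r(x^*)>0$, while $\rho_k^{-1/(4q)}\to0$. If $x^*$ is feasible, then (8) and the Lipschitz continuity of $r$ give $r(x^k)=O(\rho_k^{-1/(2q)})$. This proves the third item.

The last item is the counterpart of the error bound result of [2], and we include the short argument. For large $k$, write $x=x^k$, $t=1/\rho_k$ and $r=r(x)$. Let $y$ be a nearest feasible point to $x$, and put $d=\|x-y\|\le cr$.

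We have $h(x)^Th(y)+g(x)_+^Tg(y)\le0$. Expanding $h(y)$ and $g(y)$ about $x$ gives
$$\nabla\Phi(x)^T(x-y)\ge r^2-C'rd^2$$
for a constant $C'$. The vector $w$ of Lemma 2.1 satisfies $w^T(x-y)\ge0$. Hence
$$r^2-C'c^2r^3\le(\nabla\Phi(x)+w)^T(x-y)\le C_f\,t\,cr.$$
Since $r\to0$, the ratio $r/t=\|(\lambda^k,\mu^k)\|$ is bounded. By (7), $w/t$ is bounded as well. Taking limits in (7) along a subsequence yields the KKT conditions. □

Nothing is assumed in Theorem 3.2 about the limit point, except in the last item. The nonsingularity that Newton's method needs holds along the perturbed trajectories for $t>0$ and may be lost at $t=0$.

## 4 Examples

We give three elementary problems covered by Theorem 3.2, and then show that analyticity cannot be replaced by infinite differentiability.

### 4.1 Degenerate analytic problems

Consider first
$$\text{Minimize } -x\quad\text{subject to}\quad1+x^4=0,\quad x\in[-1,1].$$
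The only stationary point of the infeasibility is $x^*=0$, and $\Phi''(0)=0$. Newton's method for $\Phi'(x)=0$ converges linearly, with ratio $2/3$. The basic iterations, with $\bar\lambda=0$ and exact subproblem solutions, give $x^k\sim(4\rho_k)^{-1/3}$, which is also linear convergence.

For small $t$, the zero of $N(\cdot,t)$ solves $4x^3(1+x^4)=t+t^2v$. It is an analytic function of $t^{1/3}$, though not of $t$. One can take $q_0=3$, and Algorithm 2.2 converges R-quadratically.

Next, consider the minimization of $x$ subject to $x^2=0$ on $[-1,1]$. The solution has no Lagrange multiplier, so alternative (I) is impossible and (II) holds. The trajectory solves $2x^3=-t+t^2v$, and again $q_0=3$.

Finally, let $f=0$, $h(x)=1+(\|x\|^2-1)^2$ and $\Omega=[-2,2]^2$. The minimizers of the infeasibility fill the unit circle. If $v=0$, every point of the circle is a singular zero of $N(\cdot,t)$, for every $t$. This explains the perturbation term in $\Psi_t$.

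### 4.2 Infinitely differentiable problems

The following construction adapts the adversary argument known for root finding; see [24]. By a deterministic method we mean a rule that selects points $x^1,x^2,\ldots\in[-1,1]$. Each point is determined by the values and derivatives, of any order, of $h$ at the preceding points. Points reported as approximate solutions are included in the list.

**Proposition 4.1** *For every deterministic method there is $h\in C^\infty(\mathbb R)$, with $h\ge1$, such that the problem with $f=0$, $h(x)=0$ and $\Omega=[-1,1]$ has exactly one stationary point $x^*$ of the infeasibility, and $|x^k-x^*|\ge8^{-k}$ for all $k$.*

*Proof* Let $c_0=0$, and write
$$I_k=[c_k-8^{-k},\,c_k+8^{-k}],\qquad J_k=[c_k-2\cdot8^{-k},\,c_k+2\cdot8^{-k}].$$
Given $x^k$, choose $c_k=c_{k-1}\pm\frac12 8^{-(k-1)}$ so that $x^k\notin J_k$. This is possible because the two candidates for $J_k$ are disjoint. Both lie in the interior of $I_{k-1}$.

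Let $\chi_k:\mathbb R\to[0,1]$ be a $C^\infty$ function that vanishes on $I_k$ and equals $1$ outside $J_{k-1}$. We require its derivative to be negative on the left component of $\operatorname{int}J_{k-1}\setminus I_k$ and positive on the right one. All the $\chi_k$ can be obtained by translating and rescaling two fixed functions, so their $l$-th derivatives are bounded by $C_l8^{kl}$. Hence
$$h=1+\sum_{k\ge1}2^{-k^2}\chi_k$$
is of class $C^\infty$.

Near $x^k$, we have $\chi_j=1$ for all $j>k$, whatever the later choices are. Thus the information at $x^k$ is determined once $c_k$ has been chosen, and the recursive construction is consistent.

Let $x^*$ be the common point of the intervals $I_k$, and let $x\in\Omega$ with $x\ne x^*$. Then $\chi_j'(x)(x-x^*)\ge0$ for all $j$. The inequality is strict for the first $j$ such that $x\notin I_j$. Therefore $\Phi'(x)(x-x^*)>0$, and the minimizer $x^*$ is the only stationary point of $\Phi$ on $\Omega$. Since $x^*\in I_k$ and $x^k\notin J_k$, we have $|x^k-x^*|\ge8^{-k}$. □

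## 5 Conclusions

For analytic problems on a bounded box, and under the termination assumption of [21], the convergence theorem of that paper can be strengthened considerably by adding an extrapolation process. Unless the penalty parameters stay bounded, the whole sequence converges R-quadratically, with bounded work per iteration from some iteration on, and no nondegeneracy is required. For $C^2$ problems the original conclusions remain valid. For $C^\infty$ problems, no deterministic method can guarantee a rate better than linear.

The result has clear limits. We give no bound on the number or the cost of the failed attempts, and Step 2 of each attempt uses a tight tolerance. The constants depend on the problem and on the run, so the $O(\log\log(1/\delta))$ estimate is not a uniform worst-case bound. As in [21], an infeasible limit is only shown to be stationary for the infeasibility, which does not exclude feasible points elsewhere.

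Finally, the interpolation nodes are very close to each other, so an implementation would need extended precision, and we have not tested one. Estimating $q$ from the iterates and reusing earlier iterates as nodes are natural steps toward a practical version.

## References

1. Andreani, R., Birgin, E.G., Martínez, J.M., Schuverdt, M.L.: On augmented Lagrangian methods with general lower-level constraints. SIAM J. Optim. **18**, 1286–1309 (2007)
2. Andreani, R., Haeser, G., Prado, R.W., Secchin, L.D.: Primal-dual global convergence of an augmented Lagrangian method under the error bound condition. Optimization Online (2025, revised 2026)
3. Andreani, R., Haeser, G., Schuverdt, M.L., Silva, P.J.S.: A relaxed constant positive linear dependence constraint qualification and applications. Math. Program. **135**, 255–273 (2012)
4. Andreani, R., Haeser, G., Schuverdt, M.L., Silva, P.J.S.: Two new weak constraint qualifications and applications. SIAM J. Optim. **22**, 1109–1135 (2012)
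5. Andrews, R., Carpentier, J., Taylor, A.: Augmented Lagrangian methods for infeasible convex optimization problems and diverging proximal-point algorithms. arXiv:2506.22428 (2025)
6. Armand, P., Tran, N.N.: An augmented Lagrangian method for equality constrained optimization with rapid infeasibility detection capabilities. J. Optim. Theory Appl. **181**, 197–215 (2019)
7. Basu, S., Mohammad-Nezhad, A.: On the complexity of analyticity in semi-definite optimization. Adv. Appl. Math. **156** (2024)
8. Birgin, E.G., De Marchi, A., Mehlitz, P.: Elastically safeguarded augmented Lagrangian methods. arXiv:2607.02697 (2026)
9. Birgin, E.G., Martínez, J.M.: Improving ultimate convergence of an augmented Lagrangian method. Optim. Methods Softw. **23**, 177–195 (2008)
10. Birgin, E.G., Martínez, J.M.: Complexity and performance of an augmented Lagrangian algorithm. Optim. Methods Softw. **35**, 885–920 (2020)
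11. Birgin, E.G., Martínez, J.M., Prudente, L.F.: Optimality properties of an augmented Lagrangian method on infeasible problems. Comput. Optim. Appl. **60**, 609–631 (2015)
12. Burke, J.V., Curtis, F.E., Wang, H.: A sequential quadratic optimization algorithm with rapid infeasibility detection. SIAM J. Optim. **24**, 839–872 (2014)
13. Byrd, R.H., Curtis, F.E., Nocedal, J.: Infeasibility detection and SQP methods for nonlinear optimization. SIAM J. Optim. **20**, 2281–2299 (2010)
14. Dai, Y.-H., Liu, X.-W., Sun, J.: A primal-dual interior-point method capable of rapidly detecting infeasibility for nonlinear programs. arXiv:1807.02900 (2018)
15. van den Dries, L.: A generalization of the Tarski-Seidenberg theorem, and some nondefinability results. Bull. Amer. Math. Soc. **15**, 189–193 (1986)
16. van den Dries, L., Miller, C.: Geometric categories and o-minimal structures. Duke Math. J. **84**, 497–540 (1996)
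17. Fernández, D., Solodov, M.V.: Local convergence of exact and inexact augmented Lagrangian methods under the second-order sufficient optimality condition. SIAM J. Optim. **22**, 384–407 (2012)
18. Fiacco, A.V., McCormick, G.P.: Nonlinear Programming: Sequential Unconstrained Minimization Techniques. Wiley, New York (1968)
19. Kanzow, C., Krüger, J.: Convergence of the safeguarded augmented Lagrangian method under the Polyak-Łojasiewicz constraint qualification for constrained composite optimization. arXiv:2606.25567 (2026)
20. Leykin, A., Verschelde, J., Zhao, A.: Newton's method with deflation for isolated singularities of polynomial systems. Theoret. Comput. Sci. **359**, 111–122 (2006)
21. Martínez, J.M., Prudente, L.F.: Handling infeasibility in a large-scale nonlinear optimization algorithm. Numer. Algorithms **60**, 263–277 (2012)
22. Morgan, A.P., Sommese, A.J., Wampler, C.W.: A power series method for computing singular solutions to nonlinear analytic systems. Numer. Math. **63**, 391–409 (1992)
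23. Robinson, S.M.: Normal maps induced by linear transformations. Math. Oper. Res. **17**, 691–714 (1992)
24. Sikorski, K., Trojan, G.M.: Asymptotic near optimality of the bisection method. Numer. Math. **57**, 421–433 (1990)
25. Spingarn, J.E., Rockafellar, R.T.: The generic nature of optimality conditions in nonlinear programming. Math. Oper. Res. **4**, 425–430 (1979)
26. Stoer, J., Wechs, M., Mizuno, S.: High order infeasible-interior-point methods for solving sufficient linear complementarity problems. Math. Oper. Res. **23**, 832–862 (1998)
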